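# Exponential Transients in Learning Transition Models via Incremental Feature Dependency Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iFDD-SGD algorithm learns a state-dependent event probability by gradient descent while adding conjunctions of features. Ure et al. proved that it converges on finite ergodic chains. We determine how large its error can become first, for the standard form of iFDD in which a new conjunction inherits the sum of its parents' weights. Fix any discovery threshold and any nonincreasing step sizes $\alpha_l$ that have divergent sum and are eventually small enough. The worst-case peak error over ergodic chains with $n$ states and five state variables is then $\exp(\Theta(\alpha_1+\dots+\alpha_n))$. The lower bound holds even for an event that always occurs. For $\alpha_l\propto l^{-\omega}$ with $0<\omega<1$, the algorithm can need $\Omega(n)$ times as many samples as a lookup table, and with $d$ state variables and $O(d^4)$ initial features its error can be doubly exponential in $d$. For fixed $d$ and step sizes at most $1/d$, clipping the inherited weights reduces the peak to $O(\sqrt n)$.

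## 1 Introduction

An agent that learns its transition model while acting has to plan with every intermediate estimate. Ure, Geramifard, Chowdhary and How [11] proposed such an agent for Markov decision processes (MDPs) in which the unknown is the probability $p(s)$ of an event at each state. Their estimator combines stochastic gradient descent (SGD) with incremental Feature Dependency Discovery (iFDD). They proved that it converges with probability one under a fixed ergodic policy, and in their experiments it needed fewer samples than a lookup table. This paper asks how far the convergence theorem can be improved toward a finite-time guarantee.

Think of a robot whose GPS receiver is broken, so that the signal is lost at every step. The target is constant and the observations are noiseless. A lookup table never leaves $[0,1]$, and SGD on fixed features with small steps grows at most like the square root of the number of steps. Yet there is a route through 170,161 states along which iFDD-SGD, with step size $0.01$ and the threshold used in [11], reports a failure probability below $-10^{13}$.

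The cause is the rule that gives a new conjunction the sum of its parents' weights. This is the only choice that leaves an estimate unchanged when the conjunction replaces its parents. However, it also copies weight without removing any from the parents, and gradient steps can move the copied weight into other features. We arrange the states so that this process repeatedly doubles the error.

Write $A(n)=\alpha_1+\dots+\alpha_n$ for nonincreasing step sizes that have divergent sum and are eventually small enough. With five state variables and $n$ states, the worst-case peak error lies between constant multiples of $e^{A(n)/40}$ and $e^{260A(n)}$, whatever the threshold (Theorems 1 and 2). For steps proportional to $l^{-\omega}$ with $0<\omega<1$, recovery can take $\Omega(n)$ times as long as tabular learning (Theorem 3). For the same steps, the peak can be doubly exponential in the number of state variables, on a full product space with polynomially many initial features (Theorem 4). Clipping the inherited weight removes the exponential growth when the steps are small (Theorem 5). These are worst-case statements about constructed chains, and they are consistent with both the theorem and the experiments of [11].

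## 2 Related Work

### 2.1 Guarantees for iFDD

Geramifard et al. [7, 5] introduced iFDD for value functions, proved asymptotic convergence, and bounded the computation per step. Ure et al. [11] carried the convergence result over to model estimation. Batch-iFDD [8] has a guaranteed error-bound reduction for suitable new features. That analysis refits the weights by projection, so inheritance plays no part in it.

### 2.2 Stability of Gradient Descent

With fixed features and small steps, gradient descent on the squared loss satisfies loss bounds on every input sequence [3, 9]. Lemma 2 below is the standard energy inequality behind such bounds. The SGD bounds of Bach and Moulines [1] contain a transient that is exponential in $\sum\alpha_l^2$, which reflects overly large initial steps. Our transient is exponential in $\sum\alpha_l$ and occurs for arbitrarily small steps. Vastola [12] studies a different instability, associated with sparsely arriving gradients.

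### 2.3 Divergence in Reinforcement Learning

The divergence examples of Baird [2] and of Tsitsiklis and Van Roy [10] use targets computed from the current estimate, as does the recent example of [13]. Our targets are observed and bounded. Initializing an enlarged model so as to preserve its predictions is also common outside iFDD, for instance in Net2Net [4].

We know of no earlier lower bound on the transient error of online iFDD, and of no earlier demonstration that its inheritance rule can destabilize supervised learning.

## 3 Problem Definition

### 3.1 MDPs with State-Correlated Uncertainty

As in [11, Section 5], a fixed policy turns the MDP into an ergodic Markov chain on a finite set $\mathcal S$. A visit to $s$ yields an observation $\zeta\in\{0,1\}$ with mean $p(s)$, which records whether the event occurred.

A state is a vector of $d\ge2$ variables, and $\mathcal S$ need not contain all combinations of their values. The initial features are those of [11, Eq. 10]: one indicator for each value of each variable. We call them *literals*. We identify a state with its $d$ literals and a conjunction with a set of literals.

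The *cycle* on distinct states $\sigma_1,\dots,\sigma_n$ is the following ergodic chain. It starts at $\sigma_1$ and moves from $\sigma_i$ to $\sigma_{i+1}$. From $\sigma_n$ it stays or returns to $\sigma_1$, each with probability $1/2$. Any $p:\mathcal S\to\{0,1\}$ is an event probability for this chain: let the event consist of the transitions out of states with $p=1$.

### 3.2 The Estimator

The algorithm keeps a feature set $\chi$, weights $\theta_f$, and a counter $\psi$ for each conjunction. Initially $\chi$ consists of the single literals, and all weights and counters are zero. Step $l$, at state $s$ with observation $\zeta$, has three parts.

1. **Activation.** Scan the features of $\chi$ contained in $s$ from largest to smallest, breaking ties in any way. Activate each one that is disjoint from those already active. The active features partition $s$, and $\hat p(s)$ is the sum of their weights.
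2. **Gradient step.** Put $\delta=\zeta-\hat p(s)$ and add $\alpha_l\delta$ to each active weight.
3. **Discovery.** For each pair $f,g$ of distinct active features, add $|\delta|$ to $\psi(f\cup g)$. If this counter exceeds the threshold $\xi>0$, add $f\cup g$ to $\chi$ with
$$\theta_{f\cup g}=\theta_f+\theta_g. \tag{1}$$

We call $f$ and $g$ the *parents* of $f\cup g$. The description in [11] leaves the details of activation, error accumulation and initialization to earlier work. We take them from [7] and the RLPy implementation [6].

A state is *tabulated* if it belongs to $\chi$, in which case it is its own only active feature. The *peak error* of a run is the supremum of $|\hat p(s)-p(s)|$ over all states and times.

Throughout, $1\ge\alpha_1\ge\alpha_2\ge\dots>0$. The schedule is *admissible* if its sum diverges and eventually $\alpha_l\le\bar\alpha(\xi)$, where the positive constant $\bar\alpha(\xi)$ is defined in Eq. 2. Every nonincreasing Robbins–Monro schedule is admissible, as is every small enough constant step.

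### 3.3 The Idea of the Construction

Let $p\equiv1$, and suppose a conjunction of two literals has weight $1+Z$. If a new literal $e$ is repeatedly active beside copies of this weight, SGD drives $\theta_e$ toward $-Z$. Doing this for two literals and merging them gives a conjunction of weight about $-2Z$. Thus $Z$ becomes about $-2Z-1$, and $|Z+1/3|$ doubles.

There are two obstacles. A large error merges the active features at once, so moving $e$ takes about $1/\alpha$ different copies. Also, making a copy costs its source a fraction of about $\alpha$ of its deviation from $1$. We therefore copy in two levels, so that no single feature is copied too often.

## 4 The Hard Sequence of States

Let $d=5$ and fix $\xi>0$. For $k\ge0$ define
$$R_k=\Big\lfloor\frac{8\xi}{1.9^k}\Big\rfloor+1,\quad \beta_k=\frac{10^{-6}}{R_k},\quad b_k=\frac{\beta_k}{4R_k},\quad L_k=\frac6{b_k},\quad \bar\alpha(\xi)=\frac{\beta_0}{6L_0R_0}. \tag{2}$$
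Each $L_k$ is an integer, and $6L_kR_k\bar\alpha\le\beta_k$.

Given $\bar\alpha\ge a_1\ge a_2\ge\cdots>0$ with divergent sum, we construct a list $\sigma_1,\sigma_2,\dots$ of distinct states. The *mass* of a set of listed states is the sum of their $a_i$. A literal is *fresh* if it has not yet been used, and *private* if it occurs in only one state of the whole list.

### 4.1 Stages and Branches

The list consists of stages $k=0,1,2,\dots$. To *build* a set $F$ of literals in stage $k$ means to append $R_k$ states, each obtained by completing $F$ with private literals.

Stage $0$ chooses two fresh literals on different variables, called its *targets*, and builds their union $P_1$.

Stage $k\ge1$ chooses two fresh targets on two different variables not used by $P_k$. For each target $e$ in turn, it appends $L_k$ *branches*. A branch is made as follows, with $u$ and $v$ on the two variables not used by $P_k\cup\{e\}$.

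1. Choose a fresh $u$ and build $G=P_k\cup\{u\}$.
2. Choose a fresh $v$, build $H=G\cup\{v\}$, and append the *push state* $H\cup\{e\}$. Repeat this round until the push states of the branch have mass at least $b_k$.

The stage ends by building the union $P_{k+1}$ of its two targets.

We call the sets $P_k$, $G$ and $H$ *shared*. Each listed state has a *core*, given in Table 1.

**Table 1.** The four kinds of states in stage $k$.

| Kind | Literals | Core | Intended parents of the set being built |
|---|---|---|---|
| $G$-state | $G$ and two private literals | $P_k$ | $P_k$ and $\{u\}$ |
| $H$-state | $H$ and one private literal | $G$ | $G$ and $\{v\}$ |
| push state | $H\cup\{e\}$ | $H$ | none |
| $P$-state | $P_{k+1}$ and three private literals | $\emptyset$ | the two targets |

### 4.2 Masses

In every round of a branch except the first, each $H$-state has mass at most that of the preceding push state. The push states other than the last have total mass below $b_k$. Hence a branch has mass at most $2R_kb_k+3R_k\bar\alpha\le\beta_k$. The $G$-states of a stage have total mass at most $2L_kR_k\bar\alpha\le\beta_k$, and its $P$-states have mass at most $R_k\bar\alpha\le\beta_k$.

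Stage $k$ therefore has mass at most $2L_k(2R_kb_k+3R_k\bar\alpha)+R_k\bar\alpha\le25R_k$. Also $\sum_{j\le k}R_j\le k+1+17\xi$. So if $\sigma_n$ lies in stage $k$, then
$$k\ \ge\ \frac{a_1+\dots+a_n}{25}-1-17\xi. \tag{3}$$

A run on the listed states is *orderly* if first visits occur in the order of the list, the first visit to $\sigma_i$ uses step size $a_i$, and later visits to $\sigma_i$ use step sizes at most $a_i$. Revisits are otherwise unrestricted.

## 5 Theoretical Analysis

### 5.1 Preliminaries

Let $m$ be the number of sets of at least two literals that are contained in some state of $\mathcal S$. Then $m\le(2^d-d-1)|\mathcal S|$, which is $26|\mathcal S|$ when $d=5$.

**Lemma 1.** *Every visit to a state $s$ that is not tabulated adds $|\delta|$ to the counter of an undiscovered subset of $s$.*

*Proof.* There are at least two active features $f,g$. If $f\cup g$ were in $\chi$, it would be scanned before both. It would then be activated or blocked by an earlier active feature. In either case $f$ or $g$ would be blocked. □

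**Lemma 2.** *If at most $1/\alpha$ features are active, a gradient step of size $\alpha$ raises the sum of the squared weights by at most $\alpha\min(1,2|\delta|)$.*

*Proof.* With $\kappa$ active features, the increase is $2\alpha\delta(\zeta-\delta)+\kappa\alpha^2\delta^2\le\alpha(2\delta\zeta-\delta^2)$. □

Lemma 1 limits how often a large error can act on weights that generalize across states. This gives the upper bound.

**Theorem 1.** *For every sequence of states and observations, the peak error is at most $(1+\xi+d)\,e^{dA(2m)}$. For $d=5$ and $|\mathcal S|=n$, it is at most $(6+\xi)\,e^{260A(n)}$.*

*Proof.* Let $M=\max\{1,\max_{f\in\chi}|\theta_f|/|f|\}$ and $W=1+\xi+dM$. Every error is at most $W$. Discovery does not increase $M$, because parents are disjoint. Neither does a visit to a tabulated state, which replaces a weight by a convex combination of itself and $\zeta$.

At any other step $l$, put $u_l=\min(1,|\delta_l|/\xi)$. At tabulated visits put $u_l=0$. In the former case $|\delta_l|=u_l\max(\xi,|\delta_l|)\le u_lW$, so $W$ grows by a factor of at most $1+d\alpha_lu_l$.

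Charge each such step to a counter given by Lemma 1. The steps charged to one counter have $\sum u_l\le2$, so $\sum_lu_l\le2m$. Since $u_l\le1$ and the step sizes are nonincreasing, $\sum_l\alpha_lu_l\le A(2m)$. For the last claim, use $A(52n)\le52A(n)$. □

### 5.2 Growth of the Error

We first determine which features can be active on the list. A feature *splits* a set if it meets the set without containing it.

**Lemma 3.** *Suppose that, at every visit so far, the core of the visited state was empty or in $\chi$. Then:*

1. *No active feature has split the core of the visited state.*
2. *Every discovered conjunction is either shared, with the parents in Table 1, or contained in only one listed state.*

*Proof.* Use induction on time, and consider a visit to $s$. A discovered conjunction in $s$ that is not shared was discovered at $s$, as a union of active features, so it does not split the core. The shared features in $s$ are nested with the core. Thus any feature in $s$ that splits the core is a proper subset of it. A nonempty core is scanned before its proper subsets, and is either activated or contained in an earlier active feature. This proves the first claim.

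A new conjunction that contains a private literal lies only in $s$. By the first claim, the only other possible unions are those in Table 1 and, at a push state, $H\cup\{e\}=s$. □

The next lemma is the main step.

**Lemma 4.** *Consider an orderly run with all observations equal to $1$, any threshold in $(0,\xi]$, and initial weights of absolute value at most $1/3000$.*

*(a) By the first visit to $\sigma_n$, some step has $|\delta|\ge c\,e^{(a_1+\dots+a_n)/40}$, where $c>0$ depends only on $\xi$.*

*(b) If $k\ge1$ and $R_k=1$, every push state in the first branch of stage $k$ becomes tabulated at its first visit, with a weight $1+(-1)^kw$ where $w\ge1.9^k/9$.*

*Proof.* Let $Z_0=0$, and for $k\ge1$ let $1+Z_k$ be the weight that $P_k$ inherits. Put
$$Y_k=Z_k+\tfrac13,\qquad y_k=|Y_k|,\qquad \varepsilon_k=y_k/1000 .$$
We prove three statements by induction on time.

- **(I1)** At each visit, the core is empty or in $\chi$.
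- **(I2)** Each visit to an untabulated state of stage $k$ has $|\delta|\le4y_k$. Unless the state is a push state, also $|\delta|\ge0.4y_k$.
- **(I3)** Once $P_{k+1}$ is discovered, $|Y_{k+1}+2Y_k|\le y_k/10$.

Assume they hold so far. By (I3), $Y_k$ has sign $(-1)^k$ and $1.9y_k\le y_{k+1}\le2.1y_k$. Hence $y_k\ge1.9^k/3$, the initial weights are at most $\varepsilon_k$ in absolute value, and
$$\xi<0.4R_ky_k,\qquad |Z_k|\le2y_k,\qquad (-1)^kZ_k\ge0.47y_k\ \text{ for }k\ge1. \tag{4}$$

*Drift.* The drift of a feature is the total absolute change made to its weight by gradient steps. We bound it for features other than whole states. These change only at untabulated visits.

By Lemma 1 and (I2), the untabulated visits to one state $\sigma_i$ of stage $k$ have total $|\delta|$ at most $26(\xi+4y_k)\le115R_ky_k$. Their step sizes are at most $a_i$. So a set of stage-$k$ states of mass at most $\beta_k$ contributes less than $\varepsilon_k/4$ to any drift. Lemma 3 and Section 4.2 now give three bounds.

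- The pair $P_{k+1}$ is active only at $P$-states of stage $k$ and $G$-states of stage $k+1$. Its drift is at most $(\varepsilon_k+\varepsilon_{k+1})/4\le\varepsilon_k\le\varepsilon_{k+1}$.
- A target of stage $k$ is active on its own only at its push states and at the $P$-states of stage $k$. The latter contribute drift at most $\varepsilon_k$.
- Apart from $P_k$, every other feature active in stage $k$ contains a literal $u$ or $v$ or a private literal. It is confined to one branch or one $P$-state, so its drift is at most $\varepsilon_k$.

In particular, the weights of $u$, $v$ and the private literals of stage $k$ stay within $2\varepsilon_k$ of zero.

*Copies.* By Eq. 1, the weight of a conjunction differs by at most its drift from the sum of its parents' weights at its discovery. At an untabulated $G$-state or $H$-state $s$, expand the active features into parents until only $P_k$ and three literals remain. At most three conjunctions are expanded. The discrepancies total at most $\varepsilon_k+3\cdot2\varepsilon_k+3\varepsilon_k$. The same expansion applies to $H$ itself, so
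$$|\hat p(s)-1-Z_k|\le10\varepsilon_k,\qquad|\theta_H-1-Z_k|\le10\varepsilon_k. \tag{5}$$

*Targets.* At an untabulated push state the active features are $H$ and $\{e\}$, and the update is
$$\theta_e+Z_k\ \leftarrow\ (1-\alpha)(\theta_e+Z_k)+\alpha(1+Z_k-\theta_H).$$
Let $t$ be the sum of the step sizes of these updates to $e$ so far. Using Eq. 5 and the drift at $P$-states,
$$|\theta_e+Z_k|\le e^{-t}(2y_k+\varepsilon_k)+11\varepsilon_k. \tag{6}$$
First visits are untabulated, so $t\ge L_kb_k=6$ before any $P$-state of stage $k\ge1$ is visited. From then on $|\theta_e+Z_k|\le16\varepsilon_k$. This bound also holds in stage $0$, where $Z_0=0$.

At an untabulated $P$-state $s$, expand the active features into the two targets and three private literals. All the conjunctions involved were discovered at $P$-states of this stage. Therefore
$$|\hat p(s)+2Z_k|\le(2\cdot16+3\cdot2+4)\,\varepsilon_k=42\varepsilon_k. \tag{7}$$

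*The next step.* If the next state has a nonempty core, all the states that build that core have been visited. Suppose they belong to stage $j$ and the core is still undiscovered. By Lemma 3, its two intended parents were active at the first visit to each of them. By (I2) and Eq. 4 its counter is at least $0.4R_jy_j>\xi$, a contradiction. This proves (I1).

For (I2), Eqs. 4 and 5 cover $G$-states and $H$-states. Eqs. 5 and 6 give $|\delta|\le2y_k+22\varepsilon_k$ at push states. At $P$-states, Eq. 7 places $\delta$ within $42\varepsilon_k$ of $1+2Z_k=2Y_k+1/3$, whose absolute value lies in $[y_k,3y_k]$.

The weight estimates above therefore still hold after this gradient step. If the step discovers $P_{k+1}$, the inherited weight is within $32\varepsilon_k$ of $-2Z_k$. This gives (I3) and completes the induction.

*Conclusions.* If $\sigma_n$ is in stage $k$, the first state of that stage had error at least $0.4\cdot1.9^k/3$. Part (a) follows from Eq. 3 and $1.9^{1/25}>e^{1/40}$.

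During the first branch of stage $k$, the target satisfies $|\theta_e|\le2\varepsilon_k$. At the first visit to one of its push states, $\delta$ is thus within $12\varepsilon_k$ of $-Z_k$, so $|\delta|\ge0.45y_k$. If $R_k=1$ this exceeds $\xi$, and the state is tabulated with weight $1-(1-2\alpha)\delta$. Since $(1-2\alpha)\,0.45y_k\ge y_k/3$, part (b) follows. □

**Theorem 2.** *Fix $\xi>0$ and an admissible schedule. There is $c>0$ such that, for every $n$, some ergodic chain with $n$ states, five state variables and $p\equiv1$ forces an error of at least $c\,e^{A(n)/40}$ within the first $n$ steps.*

*Proof.* Let $l_0$ be the number of step sizes exceeding $\bar\alpha(\xi)$. Begin with $l_0$ states made entirely of private literals, and continue with the list for $a_i=\alpha_{l_0+i}$. Take the cycle on the first $n$ states. The initial states share no literals with the list, and the first pass through the list is orderly. For $n>l_0$ apply Lemma 4(a). For $n\le l_0$ use the first error, which is $1$. □

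Theorems 1 and 2 determine the logarithm of the worst-case peak up to a constant factor as $n\to\infty$. The exponents do not depend on $\xi$, so no fixed threshold changes the order of growth. Every state of the cycle has stationary probability at least $1/(n+1)$. Measuring error in the stationary-weighted norm of [11] therefore loses at most a factor $\sqrt{n+1}$.

For constant steps, a mixing assumption alone does not remove the peak either.

**Corollary 1.** *For a constant step $\alpha\le\bar\alpha(\xi)$ and $n\ge2$, there is a distribution on $n$ five-variable states, with $p\equiv1$, under which independent sampling gives peak error at least $c\,e^{\alpha n/40}$ with probability at least $1-1/n$.*

*Proof.* Give $\sigma_i$ probability proportional to $n^{-2i}$. All states are visited almost surely, and the first visits occur in order with probability at least $(1-n^{-2})^n\ge1-1/n$. Apply Lemma 4(a). □

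Unlike Theorem 2, this corollary involves very rare states and a very long wait.

### 5.3 Sample Complexity

The large errors are created during one pass, but each must then be corrected at a single state. We compare with a lookup table that starts at zero and uses the same step sizes. A *mistake* is a step with $|\delta|>1/2$.

**Theorem 3.** *Let $\alpha_l=a\,l^{-\omega}$ be admissible, with $0\le\omega<1$, and consider the chain of Theorem 2 for large $n$.*

*(a) For a constant $c'>0$, some state has $\hat p(s)\le0$, although $p(s)=1$, at all times from $n$ to $c'n^{1+1/(1-\omega)}$. The lookup table reaches any fixed accuracy at all states within $O(n^{1/(1-\omega)})$ steps, with probability at least $1-1/n$.*

*(b) If $\omega=0$, iFDD-SGD almost surely makes $\Omega(n^2)$ mistakes on this chain. It makes $O(n^2)$ mistakes on every five-variable problem with $n$ states and $p\in\{0,1\}$. The lookup table makes $O(n)$.*

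*Proof.* By Eq. 3, the last state lies in a stage $k^*\ge A(n)/25-O(1)$.

(a) Take the odd $k\in\{k^*-2,k^*-1\}$. For large $n$ we have $R_k=1$. Lemma 4(b) gives a tabulated state with weight $1-w$, where $w\ge c''e^{A(n)/40}$ for a constant $c''>0$.

Only returns to this state change $w$, and each multiplies it by $1-\alpha_l\ge e^{-2\alpha_l}$. The $j$th return occurs after time $jn$, and $\sum_{j\le T/n}\alpha_{jn}\le A(T)/n$. So at any time $T\ge n$,
$$w\ \ge\ c''\exp\big(A(n)/40-2A(T)/n\big).$$
For large $n$ this is at least $1$ while $A(T)\le nA(n)/100$. The first claim follows from $A(T)=\Theta(T^{1-\omega})$.

Completing $j$ laps takes $jn$ steps plus a waiting time of mean $j$. By Markov's inequality it takes at most $2jn$ steps with probability at least $1-1/n$. Every tabular error is then at most $\exp(-ja(2jn)^{-\omega})$, so $j=O(n^{\omega/(1-\omega)})$ laps suffice.

(b) There are $\Omega(n)$ complete stages $k\ge k^*/2$. By Lemma 4(b), each leaves a tabulated state with error $e^{\Omega(n)}$. That error shrinks by the factor $1-a$ per visit, so it causes $\Omega(n)$ mistakes.

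Conversely, Lemma 1 allows at most $(2\xi+1)m$ mistakes at untabulated states. By Theorem 1, each tabulated state starts with error $e^{O(n)}$ and causes $O(n)$ mistakes. In the lookup table each state causes $O(1)$. □

Part (a) also shows that clipping the output to $[0,1]$ does not help the planner. It would be told that a certain event is impossible.

### 5.4 Many State Variables

The chains above use about as many literals as states, whereas iFDD is meant for problems with far fewer. We now make the algorithm construct the required literals itself, as conjunctions.

**Theorem 4.** *Fix $\xi>0$ and $\alpha_l=a\,l^{-\omega}$, with $0<a\le1$ and $0<\omega<1$. For every large $h$ and $d=5\cdot2^h$, there are $q=O(d^3)$, an ergodic chain on all of $\mathcal S=\{1,\dots,q\}^d$, and a target $p:\mathcal S\to\{0,1\}$ that force a peak error of at least $\exp(|\mathcal S|^{(1-\omega)/31})$.*

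*Proof.* We specify a path of distinct states, choosing the value of $p$ at each as we go. At the end we append the remaining states, with $p=0$, and take the cycle.

Put $R=\lfloor2\xi\rfloor+1$ and $K=2dR$. By Bertrand's postulate, choose primes
$$r_0\in[K^2,2K^2],\qquad r_{i+1}\in[r_i^2/K,\ 2r_i^2/K].$$
They increase, and $r_i\ge K^{2^i+1}>d$. Let $q=dRr_0+2\le K^3+2$ and $Q=r_{h-1}^2$. Then
$$Q\ge K^{d/5}\ge(|\mathcal S|/2)^{1/15},\qquad\prod_{i<h}r_i\le K^hQ, \tag{8}$$
where the product bound follows by telescoping $r_i\le Kr_{i+1}/r_i$.

Reserve two values of each variable. Visit distinct states made of reserved values until $\alpha_l\le\min\{1/d,\bar\alpha(2\xi)\}$. This takes polynomially many steps in $d$, and $2^d$ such states are available. The reserved values play no further part in the path.

*Levels.* At level $i$ the variables form $d/2^i$ groups of size $2^i$. Each group has a set of *symbols*, which are features in $\chi$ that assign exactly its variables. We maintain two conditions at the start of each level.

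- No state made of symbols has been visited.
- Every subset of such a state that meets two groups is undiscovered and has counter zero.

While only such states are visited, the algorithm acts as iFDD-SGD with groups as variables and symbols as literals. Indeed, proper subsets of symbols are scanned after the symbols and are blocked. At level $0$ the symbols are the unreserved literals, with $dRr_0$ per group.

*Passing to the next level.* Suppose $i<h$, and each of the $D$ groups has at least $dRr_i$ symbols. In each group designate *main* symbols $x\in\mathbb F_{r_i}$ and distinct *auxiliary* symbols $(t,j,x)$, for $1\le t\le D/2$, $1\le j\le R$ and $x\in\mathbb F_{r_i}$.

Let $s(t,x,y,j)$ have main symbols $x$ and $y$ in groups $2t-1$ and $2t$, and the auxiliary symbol $(t,j,x+gy)$ in every other group $g$. Any two of the linear forms $x$, $y$ and $x+gy$ are independent. Hence two distinct such states share at most one symbol, unless they have the same $(t,x,y)$, in which case they share just their main symbols.

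For each $(t,x,y)$, visit $s(t,x,y,j)$ for $j=1,2,\dots$ until the union of the main symbols is discovered. At each visit choose $p\in\{0,1\}$ so that $|\delta|\ge1/2$. By the intersection property, the active features are always the $D$ symbols, so $R$ visits suffice.

The resulting $r_i^2\ge dRr_{i+1}$ unions for each $t$ are the symbols of level $i+1$. Every other conjunction whose counter changed contains an auxiliary symbol, as does every state just visited. Both conditions are therefore preserved.

*Weights of the symbols.* Let $T=Q^{1+o(1)}$ be the time at which level $h$ starts, where $o(1)$ refers to $h\to\infty$. Let $E_i$ be the sum of the squared weights of the level-$i$ symbols at the start of that level, so $E_0=0$. By Lemma 2, this sum stays at most $E_i+A(T)$ during the level.

Process the triples $(t,x,y)$ in $r_i$ passes, one for each value of $y-x$. Within a pass each main symbol belongs to one triple, so its weight at the discovery equals its weight at the end of the pass. The new symbols from one pass thus have squared weights summing to at most $2(E_i+A(T))$. They are not active during level $i$. Hence $E_{i+1}\le2r_i(E_i+A(T))$, and Eq. 8 gives
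$$E_h\le h(2K)^hQ\,A(T)=Q^{2-\omega+o(1)}.$$

At level $h$ there are five groups of $Q$ symbols. In each group, at least half have weight at most $Q^{(1-\omega)/2+o(1)}$ in absolute value. By pigeonhole, each group $g$ contains $N$ symbols whose weights are within $1/6000$ of one number $c_g$, where $Q^{(1+\omega)/2-o(1)}\le N\le Q$.

*The final phase.* Put $C=\sum_gc_g$ and choose $\zeta\in\{0,1\}$ with $|\zeta-C|\ge1/2$. Give the following states the value $p=\zeta$. For a union $f$ of the selected symbols, define
$$\theta'_f=\frac{\theta_f-\sum_{g\text{ covered by }f}c_g}{\zeta-C}.$$
This substitution commutes with gradient steps and with Eq. 1. The primed weights follow iFDD-SGD with observations $1$, errors $\delta/(\zeta-C)$, threshold at most $2\xi$, and initial weights at most $1/3000$ in absolute value.

Visit the first $N$ states of the list for threshold $2\xi$ and $a_i=\alpha_{T+i}$, using the selected symbols as literals. These states need at most $N$ symbols per group. Their mass is at least $Na(T+N)^{-\omega}\ge Q^{(1-\omega)/2-o(1)}$. Lemma 4(a) and Eq. 8 give an error of at least $\exp(|\mathcal S|^{(1-\omega)/30-o(1)})$. □

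### 5.5 Clipping the Inherited Weight

**Theorem 5.** *Let $\alpha_1\le1/d$, and clip the weight in Eq. 1 to $[-B,B]$, where $B\ge0$. On every sequence of states and observations,*
$$|\hat p(s)|\le\sqrt{d\,(B^2+2\xi+1)\,m}$$
*at all states and times. If also $p\in\{0,1\}$ and the step is a constant $\alpha$, the number of mistakes is at most $(2\xi+1)m+|\mathcal S|\lceil\ln(2B+2)/\alpha\rceil$.*

*Proof.* Let $E$ be the sum of the squared weights of features other than whole states. Each discovery adds at most $B^2$ to $E$. By Lemmas 1 and 2, the gradient steps charged to one counter add at most $2\xi+1$. Thus $E\le(B^2+2\xi+1)m$, and Cauchy–Schwarz gives the bound at untabulated states. At tabulated states, $|\hat p(s)|\le\max(B,1)$.

At most $(2\xi+1)m$ mistakes occur at untabulated states. A tabulated state starts with error at most $B+1$, which shrinks by the factor $1-\alpha$ per visit. □

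For fixed $d$, $\xi$, $B$ and $\alpha$, the peak falls to $O(\sqrt n)$ and the number of mistakes to $O(n)$. The convergence argument of [11] does not use the initial weights of new features, so clipping does not affect it.

## 6 A Worked Instance

The constants in Eq. 2 are conservative. The following instance has $\alpha=0.01$, $\xi=1$ and $p\equiv1$. Its numbers come from a closed-form recurrence, with no simulation. Write $\rho=1-\alpha$.

**Start.** Take 240 helper literals, 60 on each of four variables. Visit each helper in 200 states completed by private literals, which raises its weight to $w=1-\rho^{200}$. Then visit 60 states, each consisting of one fixed literal $e$ on the fifth variable and four helpers, using each helper once. No pair of literals repeats, so no conjunction is ever active, and
$$\theta_e=(1-4w)(1-\rho^{60})\approx-1.116 .$$
Use $e$ and a fresh literal as the targets of stage $0$. One $P$-state then discovers $P_1$, with $Z_1\approx-2.07$.

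**Stages.** Follow Section 4.1, but build each set with one state, and use $L=10$ branches per target and $J=30$ rounds per branch. A stage has 1221 states.

Suppose each building state has error above $1$, so that its set is discovered at once. Number the branches $j=0,\dots,19$ and their rounds $i=0,\dots,29$. Then $G$ inherits the weight $1+(1-2\alpha)\rho^jZ_k$, and $H$ inherits $1+(1-2\alpha)^2\rho^{i+j}Z_k$. Each push replaces $\theta_e$ by $\rho\theta_e-\alpha(\theta_H-1)$. The two target weights therefore sum to $-\lambda Z_k$, where
$$\lambda=J\alpha(1-2\alpha)^2\rho^{J-1}(1+\rho^L)\,\frac{\rho^L-\rho^{JL}}{\rho-\rho^J}\approx1.401 .$$
The $P$-state then gives $Z_{k+1}=-0.98(\lambda Z_k+1)$.

**Result.** Each stage multiplies the deviation of $Z_k$ from the fixed point, about $-0.413$, by about $-1.373$. In particular $|Z_k|>1.86$ for all $k\ge1$. The errors at $G$-states and $H$-states are at least $0.98\rho^{48}|Z_k|>1.1$, and the error at the $P$-state is $|Z_{k+1}|/0.98$. This verifies the supposition by induction. At the last state of stage 100, which is step 170,161, the estimate is below $-10^{13}$.

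## 7 Conclusion

With the standard inheritance rule and an admissible schedule, the best general bound on the transient error of iFDD-SGD for five state variables is $\exp(\Theta(A(n)))$. The lower bound needs neither noise nor misspecification. For steps proportional to $l^{-\omega}$ with $0<\omega<1$, the algorithm can be slower than a lookup table by a factor of order $n$, and its error can be doubly exponential in the number of variables. Clipping the inherited weights gives a polynomial bound when the steps are at most $1/d$, at the price of letting a discovery change the estimate. We have not settled the cases of three or four variables, or of independent uniform sampling from a full product space.
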